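# Exact Finite-Sample Dominance in Data Enriched Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small study of a binary outcome can borrow from a large external study, at the price of an unknown bias. Zheng, Dasgupta, Xie, Haris and Chen proposed a weighted logistic regression estimator for this purpose, with an asymptotic guarantee that its mean squared error (MSE) does not exceed that of the small-data maximum likelihood estimator (MLE). We construct an explicit weighted estimator for which the guarantee is exact. With $p\ge3$ coefficients, a regular design and $n_S\ge Cp$ observations, its MSE is strictly below that of the MLE for every external data set, whatever its size or distribution. When the two sources are close, the gain is of first order and has the James–Stein constant, up to a factor tending to one. We also show that any estimator that is asymptotically safe against fixed local targets can be made exactly safe against all targets, at an arbitrarily small relative cost in local gain. Examples show that the earlier plug-in weight and the usual James–Stein weight are not exactly safe, however large the sample. The constant $C$ depends only on a regularity bound for the small study, and the value given by our proof is very large.

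## 1. Introduction

A carefully designed study usually has too few subjects to estimate all exposure effects well. Larger data sets with the same variables often exist, but they come from other populations. We call these two sources the small data and the big data. Pooling them lowers variance and may add a large bias, so an analyst wants a rule that gains when the populations agree and does no harm when they differ. For logistic regression, Zheng et al. (2019) proposed a matrix-weighted average of the two fits. Their main result, Theorem 3, states that its MSE is asymptotically no larger than that of the small-data MLE. There the dimension is fixed, the ratio of the sample sizes has a positive finite limit, and the logistic model holds in both populations.

Exact guarantees of this kind are known for Gaussian data. They go back to James and Stein (1961), and were developed for combining sources by Green and Strawderman (1991), Chen, Owen and Shi (2015) and Wang and Lin (2026). Fathi et al. (2022) extend Stein shrinkage to non-Gaussian means, where the baseline is still unbiased. For nonlinear models, Hansen (2016), Cheng, Liao and Shi (2019), Han, Li and Taylor (to appear) and Dempsey and Taylor (2025) prove dominance in first-order asymptotic risk. The result of Cheng et al. is uniform in the bias, and Wang and Lin also treat asymptotically normal estimators. Hector and Martin (2024) for generalized linear models, and Bekci, Jasin and Uichanco (2026) for finite-sample multinomial logit models, prove improvement with weights that depend on the heterogeneity or on a bound for it.

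First-order dominance does not settle whether borrowing does harm. When the populations differ by a fixed amount, the Stein gain has order $n_S^{-2}$. The interaction between the shrinkage and the bias of the MLE has the same order, and it can reverse the sign. We determine the sign of the actual MSE difference, with no remainder term and no truncation of the loss. Our result allows $p$ to be proportional to $n_S$ and assumes nothing about the big data except independence from the small data. To our knowledge, no earlier data enriched logistic estimator has such a guarantee, even for fixed $p$.

Section 2 gives the model and two estimators. Section 3 shows by example that existing weights are not exactly safe. Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and model

Write $n=n_S$, and let $|\cdot|$ be the Euclidean norm. The small data have a fixed design $X_S\in\mathbb R^{n\times p}$ with rows $x_i^\top$, and independent outcomes $Y_i\sim\mathrm{Bernoulli}(\mu_i(\beta))$. Here $\mu_i(u)=\mu(x_i^\top u)$ and $\mu(s)=1/(1+e^{-s})$. Put $a_i=x_i/\sqrt n$ and $v_i(u)=\mu_i(u)\{1-\mu_i(u)\}$. The normalized score and information are
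$$U(u)=\sum_i a_i\{Y_i-\mu_i(u)\},\qquad J(u)=\sum_i v_i(u)a_ia_i^\top .$$
We assume that, for some $L\ge3$,
$$X_S^\top X_S\preceq nI,\qquad \frac1n\sum_i|x_i|^4\le Lp^2,\qquad J(u)\succeq \frac IL\ \text{ whenever } |u-\beta|\le \frac1L. \tag{1}$$
The first condition only fixes the scale, since multiplying the design by a scalar multiplies every MSE by a common factor. For fixed $p$, bounded covariates and a nonsingular limit of $X_S^\top X_S/n$, (1) holds after scaling, for large $n$, on any bounded set of $\beta$. Theorem 3 covers growing $p$. Prediction error is covered by using coordinates in which $X_S^\top X_S=nI$.

The big data are independent of $Y$, and $b\in\mathbb R^p$ is any estimate computed from them. In the model of Zheng et al., $b=\hat\beta_B$ is the MLE of $\beta+\gamma$, but we do not use that model. Set
$$Z=U(b),\qquad \xi=U(\beta),\qquad \theta=Z-\xi .$$
The vector $Z$ is observed, and $\theta$ is its mean given the big data.

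Unless stated otherwise, expectations are conditional on the big data, and $R(\tilde\beta)=E|\tilde\beta-\beta|^2$. An MSE inequality that holds for every big data set also holds unconditionally.

Let $\hat\beta_S$ be the small-data MLE when it exists, and any finite function of the small data otherwise. Let $\mathcal E$ be the event that the MLE exists and has norm at most $n$. For a statistic $g\in\mathbb R^p$, define
$$\hat\beta[g]=\hat\beta_S+n^{-1/2}g\,1_{\mathcal E}.$$

### 2.2 Weighted shrinkage estimator

Choose a symmetric matrix $M$, which may depend on $X_S$ and the big data, such that
$$0\preceq M\preceq I,\qquad m:=\operatorname{tr}M-2\ge p/L. \tag{2}$$
The default $M=I$ satisfies (2) for every $p\ge3$. For $0<\delta<1$, put
$$t=n e^{-\delta^{-3}},\qquad Q=\delta p+|MZ|^2,\qquad \chi=\{\min(1,t/Q)\}^{\delta p}.$$
Our first estimator is $\hat\beta_\delta=\hat\beta[g_1+g_2]$, where
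$$g_1=-m\chi\,\frac{MZ}{Q},\qquad g_2=-\frac pn\exp\Big(-\frac p\delta+\frac{p|Z|^2}{2\delta n}\Big)Z. \tag{3}$$

The term $g_1$ is a James–Stein correction. For $M=I$ it uses the direction that Berger (1976) used for Gaussian means with unequal variances. The factor $\chi$ switches it off when the two sources conflict. The term $g_2$ is very small, but its weight increases with the conflict. It pays for the loss caused by switching off $g_1$.

### 2.3 Safeguarded estimator

Let $\check\beta$ be any estimator based on both data sets, such as a penalized or James–Stein estimator. Put $\lambda=\delta^{-3}$ and $\rho=\delta^{-7/4}\sqrt p$. Let $D$ be the projection of $\sqrt n(\check\beta-\hat\beta_S)$ onto the ball of radius $\rho$ about the origin. This is limited translation in the sense of Efron and Morris (1971). Define
$$\psi(z)=\min\Big\{1,\Big(2-\frac1\lambda\log\frac{|z|}{\sqrt p}\Big)_+\Big\},\qquad \psi(0)=1.$$
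Taking $M=I$ in (3), the safeguarded version of $\check\beta$ is
$$\check\beta_\delta=\hat\beta\big[(1-\delta)^2\psi(Z)^2D+\delta(g_1+g_2)\big]. \tag{4}$$

### 2.4 Relationship with earlier weighted estimators

Write $g_1+g_2=-\Omega Z$, with the matrix $\Omega$ read off from (3). On $\mathcal E$ we have $U(\hat\beta_S)=0$, so $Z=\sqrt n\,\bar J(\hat\beta_S-b)$, where $\bar J=\int_0^1J\{b+s(\hat\beta_S-b)\}\,ds$. Therefore
$$\hat\beta_\delta=W\hat\beta_S+(I-W)b,\qquad W=I-1_{\mathcal E}\,\Omega\bar J .$$
So $\hat\beta_\delta$ belongs to the weighted family of Chen et al. and Zheng et al.

The matrix $M$ lets the precision of the big data enter. If $V_S/n$ and $V_B/n$ are the approximate covariances of the two fits, inverse-variance pooling corresponds to first order to the correction $-M_0Z$, where
$$M_0=V_S(V_S+V_B)^{-1}V_S .$$
One may take $M=M_0/\lambda_{\max}(M_0)$, evaluated at $b$, whenever this satisfies (2).

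## 3. Examples

In this section $p$ is fixed and $\hat\beta_S=0$ outside $\mathcal E$.

We first consider the estimated higher order weight $\hat W_h$ of Zheng et al. Let both designs consist of replicates of fixed full-rank matrices, and let $n_B/n$ have a positive finite limit. Let $V_S$ and $V_B$ be the limits of $n$ times the two inverse information matrices at $\beta$.

**Proposition 1.** *Suppose that $5\lambda_{\max}(M_0)>2\operatorname{tr}M_0$. There is a vector $h$ such that, for $\gamma=h/\sqrt n$ and expectations over both data sets,*
$$\liminf_{n\to\infty} n\{E|\hat\beta_{\hat W_h}-\beta|^2-E|\hat\beta_S-\beta|^2\}>0 .$$

When both studies replicate the same design, the condition holds as soon as one coefficient carries more than 40% of the total variance. Thus in no dimension can the guarantee of Zheng et al. be made uniform in $\gamma$ for all designs without changing the estimator.

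Next consider $p\ge3$ groups of $N$ subjects each, with log odds $\beta_j$ in group $j$. Put $V_j(u)=2+2\cosh u_j$ and $\tau(u)=\{\sum_jV_j(u)-2\max_jV_j(u)\}_+$. The usual positive-part rule is
$$\hat\beta_{JS}=\hat\beta_S-\min\Big\{1,\frac{\tau(\hat\beta_S)}{N|\hat\beta_S-b|^2}\Big\}(\hat\beta_S-b).$$
Its first-order asymptotic risk never exceeds that of the MLE (Hansen, 2016).

**Proposition 2.** *Let $\beta_1>\beta_2=\dots=\beta_p>0$ and $\tau(\beta)>0$. Let $b=\beta+(0,s,0,\dots,0)^\top$. For every sufficiently large fixed $s$, we have $R(\hat\beta_{JS})>R(\hat\beta_S)$ for all large $N$.*

## 4. Theoretical Results

For each $L\ge3$ there are constants $\delta_0>0$ and $C<\infty$, depending only on $L$, for which Theorems 1 and 2 hold. Both theorems assume (1) and
$$p\ge3,\qquad 0<\delta\le\delta_0,\qquad n\ge p\exp(\delta^{-4}). \tag{5}$$

**Theorem 1.** *Let $M$ satisfy (2). For every $b\in\mathbb R^p$,*
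$$R(\hat\beta_\delta)\le R(\hat\beta_S)-\frac14\Big(\frac pn\Big)^2e^{-p/\delta}. \tag{6}$$
*If $|b-\beta|^2\le\delta\exp(-\delta^{-3})$, then also*
$$R(\hat\beta_\delta)\le R(\hat\beta_S)-(1-C\delta)\frac{(\operatorname{tr}M-2)^2}{n\,E|MZ|^2}. \tag{7}$$
*In particular, the choices $M=I$ and $\delta=\{\log(n/p)\}^{-1/4}$ give an estimator with no tuning parameter that satisfies (6) and (7) whenever $n\ge p\exp(\delta_0^{-4})$.*

Since $E|MZ|^2\le p/4+n|b-\beta|^2/16$, the gain in (7) has order $p/n$ when $|b-\beta|^2=O(p/n)$. This is the order of the whole variance of the MLE. For the linearized MLE, the best fixed multiple of $MZ$, chosen with knowledge of $\beta$, gains $(\operatorname{tr}M)^2/(nE|MZ|^2)$. So (7) recovers the James–Stein fraction $(1-2/\operatorname{tr}M)^2$ of that oracle gain, up to the factor $1-C\delta$. The order $p$ of the required sample size cannot be lowered, because $\beta$ is not identified when $n<p$.

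Asymptotic risks are usually defined through the truncated MSE
$$R_K(\tilde\beta)=E\min\{|\tilde\beta-\beta|^2,\,Kp/n\}.$$
The next theorem turns a local comparison of truncated MSEs into a global comparison of actual MSEs.

**Theorem 2.** *For every estimator $\check\beta$, every big data set and every $K\in[4\delta^{-7/2},\,n/p]$,*
$$R(\check\beta_\delta)-R(\hat\beta_S)<(1-\delta)^2\psi(\theta)^2\Big\{R_K(\check\beta)-R_K(\hat\beta_S)-e^{-5\lambda}\frac pn\Big\}. \tag{8}$$
*Here $\psi(\theta)=1$ if $|b-\beta|\le4e^{\lambda}\sqrt{p/n}$, and $\psi(\theta)=0$ if $|b-\beta|\ge Le^{2\lambda}\sqrt{p/n}$.*

Consider a sequence of problems with $p\ge3$ and $p/n\to0$, in which (1) holds with one $L$ for all $\beta$ in a set $\Theta_n$. Call $\check\beta$ *asymptotically safe* if, for every $A<\infty$,
$$\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \sup\ \frac np\{R_K(\check\beta)-R_K(\hat\beta_S)\}\le0 . \tag{9}$$
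The supremum is over $\beta\in\Theta_n$ and big data sets with $|b-\beta|^2\le Ap/n$.

**Corollary.** *Let $\check\beta$ be asymptotically safe, and fix $\delta\le\delta_0$. For all large $n$, we have $R(\check\beta_\delta)<R(\hat\beta_S)$ simultaneously for all $\beta\in\Theta_n$ and all big data sets.*

By (8), the safeguarded estimator also keeps at least the fraction $(1-\delta)^2$ of the truncated gain of $\check\beta$ when $|b-\beta|\le4e^\lambda\sqrt{p/n}$. As $\delta$ decreases, this fraction tends to one and the region covers every local alternative. In this sense exact safety has no first-order cost.

**Theorem 3.** *Let $\kappa\ge1$. Let the $x_i$ be independent copies of a vector $x$ with $Exx^\top\succeq I/\kappa$ and $E\exp\{(w^\top x)^2/\kappa\}\le2$ for all unit vectors $w$. There are $L,C,c>0$, depending only on $\kappa$, with the following property. If $n\ge Cp$, then with probability at least $1-n^{-1}-2e^{-cn}$, condition (1) holds for the rescaled pair $(X_S/\sqrt{8\kappa},\sqrt{8\kappa}\,\beta)$ simultaneously for all $|\beta|\le\kappa$.*

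The covariates need not be centered, so an intercept is allowed. Theorems 1 and 2 then apply conditionally on the design.

The proof of Theorem 1 has three parts. A discrete Stein identity gives the gain from $g_1$. An entropy inequality bounds the nonlinear part of the MLE relative to that gain, even where the gain is exponentially small. Exponential tilting shows that $g_2$ lowers the MSE for every $b$. No normal approximation is used, which is why $n\ge Cp$ suffices.

The view of second-order improvement as a differential inequality is that of Ghosh and Sinha (1981), and $g_2$ imitates the exponential barriers used in maximum principles. The proof of Theorem 2 adapts logarithmic cutoffs and the IMS localization formula from the theory of Schrödinger operators.

## 5. Discussion

We have shown that a small logistic regression can borrow from an arbitrary independent source with a strict reduction in actual MSE, and with a first-order reduction when the source is good. The two properties matter together: $g_2$ alone is safe but gains almost nothing, while the usual James–Stein rule gains but is not safe.

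The results have three limits. First, our sample size constant $\exp(\delta_0^{-4})$ is far too large to certify a study of ordinary size, and we report no simulations. Second, the guarantee is uniform over the big data but needs (1) for the small data. At a fixed $n$ we claim nothing for arbitrarily large $\beta$. Third, the guarantee concerns the total MSE and not each coefficient. Practical constants and an extension to time-to-event outcomes remain open.

## Appendix: Proofs

### A.1 Preliminaries

In A.1–A.5 the big data are fixed, and (1), (2) and (5) hold. The letters $C,c$ denote positive constants that depend only on $L$. We decrease $\delta_0$ finitely many times without comment. Write $J=J(\beta)$, $\mu_i=\mu_i(\beta)$, $v_i=v_i(\beta)$ and
$$\Gamma=(p^2/n)e^{-p/\delta}.$$

The matrix with rows $a_i^\top$ has operator norm at most one. Together with (1), this gives
$$J(u)\preceq I/4,\qquad |Z|\le\sqrt n,\qquad \omega^2:=\sum_i|a_i|^4\le Lp^2/n. \tag{A1}$$
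Also $|\beta|^2\le L\beta^\top J\beta\le L$, because $s^2\mu'(s)\le1$.

Hoeffding's lemma gives $Ee^{w^\top\xi}\le e^{|w|^2/8}$. Averaging over $w\sim N(0,2I)$ gives $Ee^{|\xi|^2}\le2^{p/2}$, and hence
$$P(|\xi|^2\ge x)\le e^{-x/2}\qquad(x\ge p). \tag{A2}$$
In particular, each moment of $|\xi|/\sqrt p$ is bounded by an absolute constant.

For any fixed $C,c$ and small enough $\delta_0$,
$$\sqrt{np}\le\delta t\le\delta^2n/2,\qquad n^Ce^{-c\sqrt{np}}\le\delta^2\Gamma. \tag{A3}$$
To see this, put $s=\log(n/p)\ge\delta^{-4}$. Then $\sqrt{np}=pe^{s/2}$ and $t=pe^{s-\delta^{-3}}$, while $\log n+p/\delta+\log(1/\delta)\le4ps$.

For the analysis only, let $\beta^\circ$ maximize the likelihood over the ball $\mathcal B=\{u:|u-\beta|\le1/L\}$, and put $e=\sqrt n(\beta^\circ-\beta)$. For $u\in\mathcal B$, optimality gives $U(\beta^\circ)^\top(\beta^\circ-u)\ge0$. Condition (1) gives $\{U(u)-U(\beta^\circ)\}^\top(\beta^\circ-u)\ge\sqrt n|\beta^\circ-u|^2/L$. Adding these inequalities yields
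$$\sqrt n\,|\beta^\circ-u|\le L|U(u)|\quad(u\in\mathcal B),\qquad\text{and so}\qquad |e|\le L|\xi|. \tag{A4}$$
If $|\xi|<\sqrt n/L^2$, then $\beta^\circ$ is interior to $\mathcal B$. In that case $\beta^\circ=\hat\beta_S$ and $\mathcal E$ occurs.

Define the convex functional $\Delta(g)=E(2g^\top e+|g|^2)$. If $|g|\le2\sqrt n$, then
$$\big|\,n\{R(\hat\beta[g])-R(\hat\beta_S)\}-\Delta(g)\,\big|\le Cn^2P(|\xi|\ge\sqrt n/L^2)\le\delta^2\Gamma. \tag{A5}$$
Indeed, the two integrands agree when $|\xi|<\sqrt n/L^2$, and both are always bounded by $Cn^2$. Each of $|g_1|$, $|g_2|$ and $|D|$ is at most $\sqrt n$, so (A5) applies to both of our estimators.

### A.2 The nonlinear part of the MLE

**Lemma 1.** *Let $|\beta'-\beta|\le1/(2L)$, and put $r=\sqrt n(\beta^\circ-\beta')-J(\beta')^{-1}U(\beta')$. When the outcomes are generated with parameter $\beta'$,*
$$\log E_{\beta'}\exp(c|r|^2)\le Cp^2/n .$$

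*Proof.* Write $\xi'=U(\beta')$ and $J'=J(\beta')$. Put $\beta^{(1)}=\beta'+J'^{-1}\xi'/\sqrt n$ and $u_i=a_i^\top J'^{-1}\xi'$. The function $\varphi(s)=\sqrt{1+s^2}-1$ is nonnegative, convex and 1-Lipschitz. It satisfies
$$|\mu(\eta+s)-\mu(\eta)-\mu'(\eta)s|\le\tfrac14\min(s^2,|s|)\le\varphi(s)\le s^2/2 .$$
Since $\sum_ia_iv_i(\beta')u_i=\xi'$, we have
$$|U(\beta^{(1)})|=\Big|\sum_ia_i\{\mu_i(\beta^{(1)})-\mu_i(\beta')-v_i(\beta')u_i\}\Big|\le F_1:=\Big\{\sum_i\varphi(u_i)^2\Big\}^{1/2}.$$
Let $\beta^{(2)}$ be the projection of $\beta^{(1)}$ onto $\mathcal B$. Then
$$\sqrt n\,|\beta^{(2)}-\beta^{(1)}|\le F_2:=\{L|\xi'|-\sqrt n/(2L)\}_+ ,$$
so $|U(\beta^{(2)})|\le F_1+F_2/4$. Applying (A4) at $\beta^{(2)}$ gives $|r|\le2LF$, where $F=F_1+F_2$.

As a function of the residuals $\varepsilon_i=Y_i-\mu_i(\beta')$, $F$ is nonnegative, convex and $2L$-Lipschitz on $\mathbb R^n$. A centered variable in $[-1,1]$ is dominated in convex order by a random sign. A random sign equals $E(\sqrt{\pi/2}\,G\mid\operatorname{sign}G)$ for a standard normal $G$. Replacing the residuals one at a time therefore gives, for $s\ge0$,
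$$E_{\beta'}e^{sF^2}\le Ee^{s\tilde F^2},\qquad \tilde F=F(\sqrt{\pi/2}\,G),\quad G\sim N(0,I_n).$$

The function $\tilde F$ is $\ell$-Lipschitz in $G$, with $\ell=3L$. We use the inequality of Aida, Masuda and Shigekawa (1994):
$$\Lambda(s):=\log Ee^{s\tilde F^2}\le2sE\tilde F^2\qquad\big(0\le s\le1/(4\ell^2)\big).$$
For completeness, the Gaussian logarithmic Sobolev inequality gives $s\Lambda'-\Lambda\le2\ell^2s^2\Lambda'$. Hence $(s^{-1}-2\ell^2)\Lambda(s)$ is nonincreasing, and its limit at zero is $E\tilde F^2$.

With the Gaussian residuals, $u_i$ is centered normal with variance at most $C|a_i|^2$, so $EF_1^2\le C\omega^2$. Also $F_2\le L^3|\xi'|^2/(2\sqrt n)$ and $E|\xi'|^4\le Cp^2$. Thus $E\tilde F^2\le Cp^2/n$. ∎

### A.3 The two corrections

Put $f=MZ/Q$, $\Phi=E(\chi/Q)$ and $\bar Q=EQ$. Note that $|f|^2\le1/Q$.

**Lemma 2.** $E(\chi f^\top e)\ge\{m-Cp(\delta+\sqrt{\bar Q/n})\}\Phi$.

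*Proof.* Write $e=J^{-1}\xi+r$, as in Lemma 1 with $\beta'=\beta$. A superscript $i$ denotes the value after $Y_i$ is replaced by $1-Y_i$. With $\sigma_i=1-2Y_i$ we have $Z^i=Z+\sigma_ia_i$. Every function $h$ of $Y$ satisfies $E\{(Y_i-\mu_i)h\}=v_iE\{\sigma_i(h^i-h)\}$. Hence $E(\chi f^\top e)=T_1+T_2+T_3$, where
$$T_1=E\Big[\chi\sum_iv_i\sigma_ia_i^\top J^{-1}(f^i-f)\Big],\qquad T_2=E\sum_iv_i\sigma_i(\chi^i-\chi)a_i^\top J^{-1}f^i,\qquad T_3=E(\chi f^\top r).$$

*The term $T_1$.* Put
$$d_i=\sigma_i(Q^i-Q)=2a_i^\top M^2Z+\sigma_i|Ma_i|^2,$$
$$k_i=a_i^\top J^{-1}MZ^i=a_i^\top J^{-1}MZ+\sigma_ia_i^\top J^{-1}Ma_i .$$
By (A1), (5) and $Q\ge\delta p$, we have both $\omega^2\le\delta^2Q$ and $|a_i|^2\le\omega\le\delta^2Q$. In particular, $|Q^i/Q-1|\le3\delta$.

As vectors indexed by $i$, the first summands of $d_i$ and $k_i$ have norms at most $2\sqrt Q$ and $L\sqrt Q$. The second summands have norms at most $\delta\sqrt Q$ and $L\delta\sqrt Q$. Using $\sum_iv_ia_ia_i^\top=J$, we obtain
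$$\sum_i\frac{v_ik_id_i}{Q^i}\le\frac{2Z^\top M^3Z}{Q}+C\delta\le2+C\delta .$$
Moreover,
$$\sigma_ia_i^\top J^{-1}(f^i-f)=\frac{a_i^\top J^{-1}Ma_i}{Q}-\frac{k_id_i}{QQ^i},\qquad \sum_iv_ia_i^\top J^{-1}Ma_i=\operatorname{tr}M .$$
Thus $T_1\ge(m-C\delta)\Phi$.

*The term $T_2$.* Put $\ell_i=(\log\chi-\log\chi^i)_+$ and $h_i=|a_i^\top J^{-1}f|+|a_i^\top J^{-1}f^i|$. We have $\ell_i\le\delta p(\log Q^i-\log Q)_+\le\delta p|d_i|/Q$. The preceding norm bounds then give
$$\sum_i\ell_i^2\le9\delta^2p^2/Q,\qquad \sum_ih_i^2\le C/Q. \tag{A6}$$
Neither $h_i$ nor $|\chi-\chi^i|$ depends on $Y_i$, and $v_i\le\min(\mu_i,1-\mu_i)$. Conditioning on the other outcomes gives
$$v_iE(|\chi-\chi^i|h_i)\le E\{(\chi-\chi^i)_+h_i\}\le E(\chi\ell_ih_i).$$
By Cauchy–Schwarz and (A6), $|T_2|\le C\delta p\,\Phi$.

*The term $T_3$.* Let $\operatorname{Ent}\chi=E(\chi\log\chi)-E\chi\log E\chi$. We use two facts about a positive function $\chi$ of independent binary variables (Boucheron, Lugosi and Massart, 2013, Theorems 6.6 and 4.13):
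$$\operatorname{Ent}\chi\le\tfrac12E\Big(\chi\sum_i\ell_i^2\Big),\qquad E(\chi h)\le\operatorname{Ent}\chi+E\chi\,\log Ee^{h}\quad\text{for every }h.$$
Since $\chi/Q$ is a nonincreasing function of $Q$, Chebyshev's association inequality gives $E\chi\le\Phi\bar Q$. Take $h=c|r|^2$. Then (A6) and Lemma 1 yield
$$E(\chi|r|^2)\le Cp^2(\delta^2+\bar Q/n)\Phi .$$
Therefore $|T_3|\le\Phi^{1/2}\{E(\chi|r|^2)\}^{1/2}\le Cp(\delta+\sqrt{\bar Q/n})\Phi$. ∎

**Lemma 3.** *Let $\alpha=p/(\delta n)$ and $\Psi=\exp(\alpha|Z|^2/2)$. Then $E(\Psi Z^\top e)\ge(p/3)E\Psi$.*

*Proof.* Let $\nu$ be the $N(0,\alpha I)$ distribution. Then
$$\int \exp(w^\top Z)\,\nu(dw)=\Psi,\qquad \int w\exp(w^\top Z)\,\nu(dw)=\alpha\Psi Z,\qquad \int|w|^2\exp(w^\top Z)\,\nu(dw)\ge\alpha p\Psi .$$
Tilting the law of $Y$ by $\exp(w^\top Z)$ gives exactly the logistic model with parameter $\beta+w/\sqrt n$. Hence
$$\alpha E(\Psi Z^\top e)=\int E\{\exp(w^\top Z)\}\;w^\top E_{\beta+w/\sqrt n}(e)\,\nu(dw).$$

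If $|w|\le\sqrt n/(2L)$, Lemma 1 and Jensen's inequality give $|E_{\beta+w/\sqrt n}(e)-w|^2\le Cp^2/n$. So
$$w^\top E_{\beta+w/\sqrt n}(e)\ge|w|^2/2-Cp^2/n .$$
If $|w|>\sqrt n/(2L)$, then $|e|\le\sqrt n/L\le2|w|$, so the same inner product is at least $-2|w|^2$. Using $|Z|\le\sqrt n$, we get
$$\alpha E(\Psi Z^\top e)\ge\Big(\frac{\alpha p}2-\frac{Cp^2}n\Big)E\Psi-\frac52\int_{|w|>\sqrt n/(2L)}|w|^2\exp(|w|\sqrt n)\,\nu(dw).$$
The last integrand is at most $\exp\{(2L+2)|w|^2-n/(4L^2)\}$ on its domain. Since $(2L+2)\alpha\le1/4$, the integral is at most $2^{p/2}\exp\{-n/(4L^2)\}$, which is below $p^2/n$ by (A3). Finally, $p^2/n=\delta\alpha p$ and $\Psi\ge1$. Thus $E(\Psi Z^\top e)\ge(1/2-C\delta)pE\Psi$. ∎

### A.4 Proof of Theorem 1

Put $g_*=g_1+g_2$. We have $g_2=-(\Gamma/p)\Psi Z$, and $|Z|^2\le n$ gives $|g_2|^2\le\Gamma\Psi e^{-p/(2\delta)}$. By Lemma 3,
$$E\{2g_2^\top e+(2/\delta)|g_2|^2\}\le-\Gamma/2 .$$
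Also $E|g_1|^2\le m^2\Phi$ and $|g_*|^2\le(1+\delta)|g_1|^2+(2/\delta)|g_2|^2$. Lemma 2 and $p\le Lm$ now give
$$\Delta(g_*)\le-\big(1-C\delta-C\sqrt{\bar Q/n}\big)m^2\Phi-\Gamma/2. \tag{A7}$$

If $\bar Q\le\delta^2n$, the first term on the right is negative.

Suppose instead that $\bar Q>\delta^2n$. Since $\bar Q\le p+|M\theta|^2$, we have $|M\theta|\ge2\delta\sqrt n/3$. On the event $|\xi|\le\delta\sqrt n/3$, it follows that $Q\ge\delta^2n/9$ and $t/Q\le\exp(-\delta^{-3}/2)$. Off this event we use $\chi/Q\le1/(\delta p)$. By (A2) and (A3),
$$p^2\Phi\le\frac{9p^2}{\delta^2n}e^{-p/(2\delta^2)}+\frac p\delta e^{-\delta^2n/18}\le2\delta^2\Gamma .$$
Since $\bar Q\le2n$, the first term in (A7) is then at most $C\delta^2\Gamma$.

In both cases,
$$\Delta(g_*)\le-\Gamma/3. \tag{A8}$$
Together with (A5), this proves (6).

For (7), put $q=E|MZ|^2=\operatorname{tr}(MJM)+|M\theta|^2$. We have $q\ge(\operatorname{tr}M)^2/(Lp)\ge p/L^3$, so $\bar Q\le(1+C\delta)q$. Suppose that $q\le\delta t$. Then $\bar Q\le\delta^2n$ by (A3). The pointwise bound $\chi/Q\ge1/Q-1/t$ and Jensen's inequality give $\Phi\ge1/\bar Q-1/t\ge(1-C\delta)/q$. Hence (A7) yields
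$$\Delta(g_*)\le-(1-C\delta)m^2/q-\Gamma/2\qquad\text{if } q\le\delta t. \tag{A9}$$

Finally, $\theta=\sqrt n\int_0^1J\{\beta+s(b-\beta)\}\,ds\,(\beta-b)$. By (1) and (A1),
$$\frac{\sqrt n}L\min(|b-\beta|,1/L)\le|\theta|\le\frac{\sqrt n}4|b-\beta|. \tag{A10}$$
The hypothesis of (7) thus gives $q\le p/4+\delta t/16\le\delta t$. Now (A9) and (A5) prove (7). The last assertion of the theorem follows by substituting the stated $\delta$ into (5). ∎

### A.5 Proof of Theorem 2 and the Corollary

The statements about $\psi(\theta)$ follow from (A10) and $\sqrt n/L^2\ge e^{2\lambda}\sqrt p$. Let $\mathcal D$ be $n$ times the expression in braces in (8). Write
$$\psi=\psi(Z),\qquad \psi_0=\psi(\theta),\qquad \zeta=\psi-\psi_0,\qquad H=2|e|+\rho .$$

*Step 1: the projected correction.* On the event $|\xi|\le\rho/L$, we have $e=\sqrt n(\hat\beta_S-\beta)$ and $|e|\le\rho$. The ball that defines $D$ then contains $-e$, so
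$$|e+D|^2\le\min(n|\check\beta-\beta|^2,4\rho^2)\le\min(n|\check\beta-\beta|^2,Kp).$$
Off this event, $|e+D|\le2L|\xi|$. By (A2) and Cauchy–Schwarz, that part contributes at most $Cp\exp\{-\rho^2/(4L^2)\}\le pe^{-5\lambda}/2$ to $E|e+D|^2$.

Since $Kp\le n$, we also have
$$nR_K(\hat\beta_S)\le E|e|^2+nP(|\xi|\ge\sqrt n/L^2)\le E|e|^2+pe^{-5\lambda}/2 .$$
As $\Delta(D)=E|e+D|^2-E|e|^2$, it follows that
$$\Delta(D)\le\mathcal D+2pe^{-5\lambda}. \tag{A11}$$

*Step 2: localization.* Let $S=2D^\top e+|D|^2$, so that $|S|\le|D|H\le H^2$. Using $\psi^4\le\psi^2$ and $\psi^2=\psi_0^2+2\psi\zeta-\zeta^2$, we have
$$\begin{aligned}2\psi^2D^\top e+(1-\delta)\psi^4|D|^2&\le\psi^2S-\delta\psi^2|D|^2\\&\le\psi_0^2S+2\psi|D||\zeta|H+\zeta^2H^2-\delta\psi^2|D|^2\\&\le\psi_0^2S+(2/\delta)\zeta^2H^2 .\end{aligned}$$
The correction $g$ in (4) is the convex combination of $(1-\delta)\psi^2D$ and $g_*$ with weights $1-\delta$ and $\delta$. Convexity of $\Delta$ and (A11) give
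$$\Delta(g)-(1-\delta)^2\psi_0^2\mathcal D\le2\psi_0^2pe^{-5\lambda}+\frac2\delta E(\zeta^2H^2)+\delta\Delta(g_*). \tag{A12}$$
We show that the right side is at most $-\delta\Gamma/4$. By (A5), this proves (8).

*Step 3: the case $q=E|Z|^2\le\delta t$.* Put
$$z_0=\max(1,|\theta|/\sqrt p),\qquad z=\max(1,|Z|/\sqrt p),\qquad y=|\xi|/\sqrt p .$$
Then $|z-z_0|\le y$ and $\min(z,z_0)\ge z_0/(1+y)$. Hence
$$|\zeta|\le\frac{|\log z-\log z_0|}\lambda\le\frac{\delta^3y(1+y)}{z_0}.$$
Also $H^2\le Cp(y^2+\delta^{-7/2})$, and the moments of $y$ are bounded. So the middle term on the right of (A12) is at most $C\delta^{3/2}p/z_0^2$.

The first term is at most $2e^{-\lambda}p/z_0^2$, because $\psi_0=0$ unless $z_0\le e^{2\lambda}$. Since $q\le2pz_0^2$ and $m\ge p/3$, (A9) bounds the last term by $-\delta p/(36z_0^2)-\delta\Gamma/2$. The sum is at most $-\delta\Gamma/2$.

*Step 4: the case $q>\delta t$.* By (A3) and (5), $|\theta|^2\ge\sqrt{np}/2\ge4pe^{4\lambda}$. Thus $\psi_0=0$, and $\zeta\ne0$ forces $|\xi|\ge|\theta|/2$. By (A2), this event has probability at most $\exp(-\sqrt{np}/16)$. Since $H^2\le9n$ and $1/\delta\le n$, (A3) bounds the middle term by $\delta^2\Gamma$. With (A8), the right side of (A12) is at most $\delta^2\Gamma-\delta\Gamma/3\le-\delta\Gamma/4$. This proves Theorem 2.

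For the Corollary, take $A=L^2e^{4\lambda}$ in (9). Choose a fixed $K\ge4\delta^{-7/2}$ for which the inner upper limit is below $e^{-5\lambda}$. For large $n$, the expression in braces in (8) is then negative whenever $\psi(\theta)\ne0$. So the right side of (8) is never positive. ∎

### A.6 Proof of Theorem 3

Constants here depend only on $\kappa$. For a unit vector $w$, Markov's inequality gives $P(|X_Sw|^2>2\kappa n)\le e^{-n}$. A $1/2$-net of the sphere with at most $5^p$ points then gives $X_S^\top X_S\preceq8\kappa nI$, outside an event of probability $5^pe^{-n}$.

Since $E|x|^8\le Cp^4$, Chebyshev's inequality gives $n^{-1}\sum_i|x_i|^4\le Cp^2$ with probability at least $1-1/n$.

By the Paley–Zygmund and Markov inequalities, there are $c_1,c_2,C_1>0$ such that each set
$$\{x:|w^\top x|\ge c_1,\ |u^\top x|\le C_1\},\qquad |w|=1,\quad|u|\le\kappa+1,$$
has probability at least $2c_2$. These sets are fixed Boolean combinations of four half-spaces, so their class has VC dimension at most $Cp$. The expected largest deviation of their empirical frequencies is therefore at most $C\sqrt{p/n}$ (Boucheron et al., 2013, Chapter 13). By the bounded differences inequality, each set contains at least $c_2n$ of the $x_i$, simultaneously, with probability at least $1-e^{-cn}$.

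On that event, $J(u)\succeq c_2c_1^2\mu'(C_1)I$ for all $|u|\le\kappa+1$. Rescaling gives (1). ∎

### A.7 Proof of Propositions 1 and 2

*Proposition 1.* Put $V=V_S+V_B$ and $\hat\gamma=\hat\beta_B-\hat\beta_S$. The weight of Zheng et al. satisfies
$$I-\hat W_h=(\hat A_{00}-\hat A_{01})(\hat A_{00}+\hat A_{11}-\hat A_{01}-\hat A_{10})^{-1}.$$
When $\hat\gamma=O_P(n^{-1/2})$, their formulas give $n\hat A_{00}=V_S+o_P(1)$ and $n\hat A_{11}=n\hat\gamma\hat\gamma^\top+V_B+o_P(1)$, while $n\hat A_{01}$ and $n\hat A_{10}$ are $o_P(1)$.

Let $G_S\sim N(0,V_S)$ and $G_B\sim N(0,V_B)$ be independent. Put $G=h+G_B-G_S$ and $q_0=1+G^\top V^{-1}G$. By the Sherman–Morrison formula, $\sqrt n(\hat\beta_{\hat W_h}-\beta)$ converges in law to $G_S+V_SV^{-1}G/q_0$. By Gaussian integration by parts, the expected squared norm of this limit is
$$\operatorname{tr}V_S+E\Big(\frac{5|V_SV^{-1}G|^2}{q_0^2}-\frac{2\operatorname{tr}M_0}{q_0}\Big).$$

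Take $h=sV^{1/2}w$, where $w$ is a leading unit eigenvector of $V^{-1/2}V_S^2V^{-1/2}$. This matrix has the same eigenvalues as $M_0$. As $s\to\infty$, $s^2$ times the last expectation tends to $5\lambda_{\max}(M_0)-2\operatorname{tr}M_0>0$. Dominated convergence applies because $s^2/q_0\le2+2|V^{-1/2}(G-h)|^2$.

Fix $s$ for which the expectation is positive. The bounds (A2) and (A4) do not use $p\ge3$. Together with $|\hat\beta_S|\le n$, they give uniform integrability, so $nE|\hat\beta_S-\beta|^2\to\operatorname{tr}V_S$. Fatou's lemma for the weighted estimator completes the proof. ∎

*Proposition 2.* On $\mathcal E$, the coordinates of $\hat\beta_S$ are the empirical logits of independent groups. Taylor expansion gives
$$E(\hat\beta_{S,j}-\beta_j)=\frac{\sinh\beta_j}N+o(N^{-1}),\qquad E(\hat\beta_S-\beta)(\hat\beta_S-\beta)^\top=\frac{\operatorname{diag}\{V_j(\beta)\}}N+o(N^{-1}),$$
and $E|\hat\beta_S-\beta|^3=O(N^{-3/2})$.

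The function $k(u)=\tau(u)(u-b)/|u-b|^2$ is smooth near $\beta$. For large $N$, we have $\hat\beta_{JS}=\hat\beta_S-k(\hat\beta_S)/N$ whenever $\hat\beta_S$ lies in a small fixed neighborhood of $\beta$. The complementary event has exponentially small probability, and both estimators are $O(\log N)$. Expanding $k$ about $\beta$ gives
$$N^2\{R(\hat\beta_{JS})-R(\hat\beta_S)\}\to|k|^2-2\sum_j(V_j\,\partial_jk_j+k_j\sinh\beta_j),$$
with all functions evaluated at $\beta$. For the stated $b$, this limit equals
$$\frac{2(\tau+2V_2)\sinh\beta_2}{s}-\frac{\tau\,(2\sum_jV_j-4V_2-\tau)}{s^2},$$
which is positive for large $s$. ∎

## References

Aida, S., Masuda, T. and Shigekawa, I. (1994). Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.* 126, 83–101.

Bekci, R., Jasin, S. and Uichanco, J. (2026). Borrowing strength across stores: transfer learning for choice-based revenue management. arXiv:2610.28708.

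Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* 4, 223–226.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chen, A., Owen, A. B. and Shi, M. (2015). Data enriched linear regression. *Electron. J. Stat.* 9, 1078–1112.

Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. *Quant. Econ.* 10, 931–979.

Dempsey, W. and Taylor, J. M. G. (2025). Improving prediction in M-estimation by integrating external information from heterogeneous populations. arXiv:2509.04609.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* 66, 807–815.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50. arXiv:2004.01378.

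Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9, 1334–1338.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86, 1001–1006.

Han, P., Li, H. and Taylor, J. M. G. (to appear). Integrating external summary information via James–Stein shrinkage. *Statist. Sinica.* doi:10.5705/ss.202025.0225.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190, 115–132.

Hector, E. C. and Martin, R. (2024). Turning the information-sharing dial: efficient inference from different data sources. *Electron. J. Stat.* 18. arXiv:2207.08886.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

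Zheng, C., Dasgupta, S., Xie, Y., Haris, A. and Chen, Y. Q. (2019). On data enriched logistic regression. arXiv:1911.06380.
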